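# Choice Prediction From Means and Covariances: A Sharp Hardness Threshold for Random Utility Rules

Claude

*Autonomous unpublished manuscript*

**Abstract—** Multinomial probit accepts any covariance matrix but is usually evaluated by simulation. The cross moment model (CMM) accepts the same input and is a convex program. We ask how much of this efficiency is compatible with random utility maximization.

We consider all rules that map the means and the nonsingular covariance matrix of any number of offered alternatives, continuously and symmetrically, to choice probabilities, and that agree with a random ranking across submenus. We prove that every such rule is #P-hard to evaluate to a requested number of bits, unless it has a special form that we call a quadratic race.

This form cannot avoid the red bus/blue bus paradox. Let a car be uncorrelated with $N$ buses, with all means and variances equal. If a rule in the class gives the car a share above $1/(1+\sqrt N)$ on even one such menu, then it is #P-hard. The constant is sharp for every $N$: a logit model with squared Gaussian weights approaches it and is computable in polynomial time. Further, a rule in the class that is scale invariant and depends only on utility differences is #P-hard, unless it ignores the covariance matrix at zero means. These results concern high precision evaluation and do not exclude Monte Carlo approximation.

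**Index Terms—** Computational complexity, cross moment model (CMM), multinomial probit (MNP), random utility.

## I. INTRODUCTION

Consider a consumer who selects the best of $n$ alternatives. A researcher knows the mean vector $\mu$ and the covariance matrix $\Sigma$ of the utilities, and needs a rule that turns them into choice probabilities $p_i(\mu,\Sigma)$.

The classical test of such a rule goes back to Debreu [2]. A car competes with $N$ buses that differ only in color. All utilities have the same mean and variance. The car is uncorrelated with the buses, while the correlations among the buses tend to one. The share of the car should then tend to $1/2$.

The Multinomial Logit (MNL) model has a closed form, but gives the car $1/(1+N)$. The Multinomial Probit (MNP) model gives $1/2$, but requires a high dimensional integral. Much work has sought a random utility model with the merits of both. It includes the Generalized Extreme Value (GEV) family of McFadden [3], the calibration of Cross-Nested Logit (CNL) models to a covariance matrix [4], [5], and mixtures of nested logits [6]. CNL models can approximate any additive random utility model [7], but that result does not make the approximation efficient.

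Mishra, Natarajan, Tao, and Teo [1] took another route. Their Cross Moment Model (CMM) uses the distribution that maximizes expected maximum utility among those with the given moments. It is a semidefinite program, later reformulated over the simplex in [8], and it passes Debreu's test. However, the maximizing distribution is selected afresh for each menu. Nothing guarantees that predictions on different menus come from one population of consumers.

In this paper, we show that no efficient rule can add this guarantee and still pass the test, unless #P problems can be solved in polynomial time. We call a rule a *random utility rule* if it is defined for every number of alternatives and every nonsingular $\Sigma$, is continuous and symmetric, and agrees with a random ranking across the submenus of each menu. No functional form is assumed. Our results for this class are as follows.

1. Every rule is #P-hard to evaluate to a requested number of bits, or is a quadratic race (Theorem 1).
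2. A rule that ever gives the car more than $1/(1+\sqrt N)$ is #P-hard, and one polynomial time rule approaches this value for every $N$ (Theorem 2). For two buses, the threshold is $\sqrt2-1$.
3. A rule with the scale and difference invariances of MNP and CMM is #P-hard, or ignores $\Sigma$ at $\mu=0$ (Corollary 1).

| Rule | Random utility rule | Evaluation | Limiting share of the car |
|---|---|---|---|
| MNL | yes | polynomial | $1/(1+N)$ |
| Squared Gaussian logit | yes | polynomial | $1/(1+\sqrt N)$ |
| MNP | yes | #P-hard | $1/2$ |
| CMM | no, unless #P $\subseteq$ FP | polynomial | $1/2$ |

Hardness is known for particular integrals, such as the volume of a polytope [9], and dichotomies are known for partition functions over finite domains [10]. We are not aware of an earlier lower bound that covers all random utility rules, or of the threshold above.

Several of our tools are borrowed. Consistent random orderings were studied by Angel, Kechris, and Lyons [11]. Our preliminary representation adapts Kallenberg's theory of rotatable arrays [12]. The reduction uses the parity construction of Cai, Fürer, and Immerman [13], in the way Curticapean [14] used it to isolate a term in a counting problem. It also uses reflection positivity (see [15]).

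Section II defines the class and represents its members by Gaussian factors. Section III proves the main results. Section IV gives examples, and Section V concludes.

## II. MOMENT RULES

A *menu* is a pair $(\mu,\Sigma)$ with $\Sigma$ positive definite. Equivalently, it consists of a correlation matrix $R$ and *types* $\theta_i=(\mu_i,\sigma_i)$, where $\sigma_i^2=\Sigma_{ii}$. We write $R\oplus R'$ for a block diagonal matrix.

*Definition 1:* A *moment rule* assigns a probability vector $p(\mu,\Sigma)$ to every menu of every size. It is continuous, and relabeling the alternatives relabels the probabilities. It is a *random utility rule* if every menu has a random strict ranking such that, for all subsets $S$ and all $i\in S$,
$$p_i(\mu_S,\Sigma_S)=\mathbb P(i\text{ is ranked highest in }S).$$

The ranking need not come from utilities with moments $(\mu,\Sigma)$. Models that match the covariance only approximately are therefore included.

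To *evaluate* $p$ is to compute $p_i$ within $2^{-b}$, given rational $(\theta,R)$ and $b$ in unary. We call $p$ *#P-hard* if the satisfying assignments of a Boolean formula in conjunctive normal form can be counted in polynomial time with an evaluation oracle.

We use Hermite expansions, the formulas of Mehler and Wick, and two forms of hypercontractivity (see [16]). First, a Gaussian polynomial $P$ of degree at most $k$ satisfies
$$\|P\|_n\le n^{k/2}\|P\|_2,\qquad n\ge2. \tag{1}$$
Second, let $(g^\tau,g'^\tau)$ be independent, jointly normal pairs of standard normal variables, with correlations at most $\rho$ in absolute value. For functions $\phi,\phi'$ with values in $[0,1]$,
$$\mathbb E\,\phi(g)\phi'(g')\le\big(\mathbb E\phi(g)\,\mathbb E\phi'(g')\big)^{1/(1+\rho)}. \tag{2}$$

### A. Factor Representation of Random Utility Rules

A *factor system* is a countable set $\mathcal T$ with integers $k_\tau\ge1$ for $\tau\in\mathcal T$. Let $\gamma$ be the standard Gaussian product measure on $\mathbb R^{\mathcal T}$. Given $R$, the *factors* $G_1,\dots,G_n$ are jointly Gaussian, each with law $\gamma$, and
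$$\mathbb E\,G_i^\tau G_j^{\tau'}=\mathbf 1\{\tau=\tau'\}\,R_{ij}^{k_\tau}.$$
For a finitely supported multi-index $m=(m_\tau)$, write
$$|m|=\sum_\tau m_\tau k_\tau,\qquad m!=\prod_\tau m_\tau!,\qquad \mathrm{He}_m(g)=\prod_\tau\mathrm{He}_{m_\tau}(g^\tau),$$
where $\mathrm{He}_j$ is the monic Hermite polynomial.

*Proposition 1:* For every random utility rule, there are a factor system, a random variable $\alpha$ independent of the factors, and distribution functions $u\mapsto F^{\theta,u}(\alpha,g)$ on $[0,1]$ with the following property. On any menu with rational types, let the $U_i$ be independent given $\alpha$ and the factors, with
$$\mathbb P(U_i\le u\mid\alpha,G_1,\dots,G_n)=F^{\theta_i,u}(\alpha,G_i). \tag{3}$$
Then the $U_i$ are almost surely distinct, and $p_i=\mathbb P(U_i=\max_jU_j)$.

By continuity, menus with rational types determine the rule.

*Proof: Step 1 (consistent utilities).* List the rational types as $\theta^1,\theta^2,\dots$. For $d\ge2$, choose a measurable map $\pi_d$ from $\mathbb R^d$ to a finite subset of the unit sphere such that $|\pi_d(g)-g/|g||\le1/d$ and each value has Gaussian probability at most $1/d$.

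Form a master menu from all pairs $(\theta^s,y)$ with $s\le d$ and $y$ in the range of $\pi_d$. Give distinct members the correlation $(1-1/d)\langle y,y'\rangle$. This matrix is positive definite, so the master menu has a random ranking. Give $(\theta^s,y)$ the weight $2^{-s}\mathbb P(\pi_d(g)=y)$, and let $\psi(x)$ be the total weight of the members ranked at or below $x$.

Now fix a menu $(\theta,R)$ with rational types. Independently of the ranking, draw standard Gaussian vectors $g_i\in\mathbb R^d$ with cross covariances $R_{ij}I$. For large $d$, set $x_i=(\theta_i,\pi_d(g_i))$ and $U_i^d=\psi(x_i)$. As $d\to\infty$, the $x_i$ are distinct with probability tending to one, and their correlation matrix tends to $R$ in probability. Hence the probability that $x_i$ ranks highest among them tends to $p_i(\theta,R)$.

The members whose $\psi$ lies in a given interval of length $\delta$ have total weight at most $\delta+1/d$. Given the ranking, $U_i^d$ therefore lies in that interval with probability $O(\delta+1/d)$. Cover $[0,1]$ by $O(1/\delta)$ overlapping intervals of length $2\delta$ and apply (2). For $i\ne j$, this gives
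$$\limsup_{d}\mathbb P(|U_i^d-U_j^d|<\delta)=O\big(\delta^{2/(1+|R_{ij}|)-1}\big),$$
which tends to zero with $\delta$.

Let $\nu_{\theta,R}$ be the weak limit of the law of $U^d$ along one fixed nonprincipal ultrafilter. These laws are consistent under relabeling and restriction, and they have no ties. The event that $U_i$ is the strict maximum is open, so its probability is at most $p_i$. Both sides sum to one over $i$, so equality holds.

*Step 2 (a random field).* Let $\mathcal B$ be the set of finitely supported real sequences of Euclidean norm less than one. Regard each triple $(\theta,w,j)$, with $\theta$ rational, $w\in\mathcal B$, and $j\in\mathbb N$, as an alternative. Give distinct triples the correlation $\langle w,w'\rangle$. Every finite set of triples is then a menu, so Kolmogorov's theorem provides utilities $U(\theta,w,j)$ with the laws $\nu$.

For $\ell=(\theta,u)$ with $u$ rational, let $X^\ell(w)$ be the limiting frequency of the exchangeable events $\{U(\theta,w,j)\le u\}$, $j\in\mathbb N$. Then
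$$\mathbb E\prod_iX^{\ell_i}(w_i)=\nu_{\theta,R}(U_i\le u_i\text{ for all }i),\qquad R_{ij}=\langle w_i,w_j\rangle\ \ (i\ne j). \tag{4}$$
The fields $X^\ell$ are bounded, so (4) shows that their joint law is invariant under orthogonal maps of finitely many coordinates.

Rudin [17] proved that a function on $(-1,1)$ that preserves positive semidefiniteness when applied entrywise, in every dimension, is a power series with nonnegative coefficients. Suppressing $\ell$, we obtain
$$\mathbb EX(w)X(w')=\sum_ka_k\langle w,w'\rangle^k,\qquad a_k\ge0,\quad\sum_ka_k\le1.$$
Thus $X(w)\mapsto(\sqrt{a_k}\,w^{\otimes k})_k$ extends to an isometry of closed spans. Taking Taylor coefficients of $t\mapsto X(tw)$ yields an orthogonal decomposition $X(w)=\sum_kX_k(w)$. Here $X_k$ is a homogeneous polynomial of degree $k$ with coefficients in $L^2$, and $\mathbb EX_k(w)X_k(w')=a_k\langle w,w'\rangle^k$.

The series extends $X$ continuously in $L^2$ to unit vectors. Identity (4) persists for linearly independent unit vectors, because the columns of $R^{1/2}$ are limits of the columns of $(R-\epsilon I)^{1/2}$.

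For a set $A$ of $k$ coordinates, write $w^A=\prod_{a\in A}w_a$, and let $X_A$ be the coefficient of $w^A$ in $X_k$. The covariance formula shows that coefficients of distinct monomials are orthogonal and that $\mathbb EX_A^2=k!\,a_k$. It also shows that, for unit vectors $v$,
$$\Big\|X_k(v)-\sum_{|A|=k}X_Av^A\Big\|_2^2\le a_kk^2\|v\|_\infty^2. \tag{5}$$

*Step 3 (patterns).* The array $\big((X_A^\ell)_\ell\big)_A$ is exchangeable. The Aldous–Hoover theorem [12, Ch. 7] represents such an array by independent uniform variables $\xi_J$, one for each finite $J\subset\mathbb N$. The entry at $A$ is a function of $(\xi_J)_{J\subseteq A}$, and the representation commutes with permutations of $\mathbb N$. Put $\alpha=\xi_\emptyset$.

Let $\varphi_0=1,\varphi_1,\dots$ be the Walsh basis of $L^2[0,1]$. A *pattern* $c$ is a finite family of nonempty finite sets $J$, each with a label $c(J)\ge1$. Its support is the union of these sets. The variables $\chi_c=\prod_J\varphi_{c(J)}(\xi_J)$ are orthonormal and independent of $\alpha$.

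Expand $X_A$ in these variables, given $\alpha$. Suppose $A'$ is obtained from $A$ by replacing one element $a$. Then
$$0=\mathbb EX_AX_{A'}=\mathbb E\Big(\mathbb E\big[X_A\mid\xi_J,\ J\subseteq A\setminus\{a\}\big]^2\Big).$$
Hence only patterns with support exactly $A$ occur. Their coefficients depend only on $\alpha$ and the isomorphism class of the pattern.

Let $\mathcal T$ be the set of isomorphism classes of nonempty patterns that are connected as hypergraphs, and let $k_\tau$ be the size of the support. The class of a general pattern is the multi-index $m$ that counts its components. Its number of automorphisms is $\mathrm{aut}(m)=m!\prod_\tau\mathrm{aut}(\tau)^{m_\tau}$. Put
$$P_m(v)=\mathrm{aut}(m)^{1/2}\sum_{c\text{ of class }m}\chi_c\,v^{\operatorname{supp}c}.$$
For a unit vector $v$, these variables are orthogonal and have norm at most one. We have shown that, for suitable coefficients $F_m(\alpha)$,
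$$\sum_{|A|=k}X_Av^A=\sum_{|m|=k}F_m(\alpha)P_m(v),\qquad\sum_{|m|=k}\mathbb EF_m^2=a_k. \tag{6}$$

*Step 4 (Gaussian limit).* Let $v_i$ be the tensor product of the $i$th column of $R^{1/2}$ with $M^{-1/2}(1,\dots,1)\in\mathbb R^M$. The joint law of the $X^\ell(v_i)$ does not depend on $M$. We let $M\to\infty$.

Expand the expectation of a product of factors $P_m(v_i)$ whose weights $|m|$ sum to $s$. In a nonzero term, every coordinate that is used is used at least twice. There are $O(M^{(s-1)/2})$ such terms that use some coordinate at least three times, and each has size $O(M^{-s/2})$. They are negligible.

In the other nonzero terms, each labeled set occurs in exactly two factors. Intersecting sets occur in the same two factors, because their common coordinate is used only twice. Whole components are therefore paired between different factors. After summation over its positions, a pair of class $\tau$ joining factors at $v_i$ and $v_j$ contributes $R_{ij}^{k_\tau}+o(1)$.

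This is Wick's formula. All mixed moments of the $P_m(v_i)$ thus tend to those of $\mathrm{He}_m(G_i)/\sqrt{m!}$. It follows that the $P_\tau(v_i)$ tend jointly in law to the $G_i^\tau$. It also follows that $P_m(v_i)-\mathrm{He}_m\big((P_\tau(v_i))_\tau\big)/\sqrt{m!}$ tends to zero in $L^2$.

Define $F^\ell(\alpha,g)=\sum_mF^\ell_m(\alpha)\mathrm{He}_m(g)/\sqrt{m!}$. By (5), (6), and truncation in $L^2$, the variables $X^\ell(v_i)$ and $F^\ell(\alpha,G_i)$ have the same joint law. In particular, $F^{\theta,u}$ is almost surely nondecreasing in rational $u$, is zero for $u<0$, and is one for $u\ge1$. Replace it by its right limits in $u$. Then (4) shows that the utilities (3) have the law $\nu_{\theta,R}$. ∎

## III. COMPLEXITY OF CHOICE PREDICTION

Call $F:\mathbb R^{\mathcal T}\to[0,1]$ *log-quadratic* if $F=0$ almost everywhere, or if the probability measure proportional to $F\,d\gamma$ is Gaussian. For finite $\mathcal T$, the second case means that $F=e^{-Q}$ for a nonnegative polynomial $Q$ of degree at most two.

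### A. Hardness of Gaussian Product Integrals

*Proposition 2:* Fix a factor system, a random element $\beta$ independent of the factors, and a measurable function $F(\beta,g)\in[0,1]$. Suppose that, with positive probability, $F(\beta,\cdot)$ is not log-quadratic. Then it is #P-hard to evaluate
$$f(R)=\mathbb E\prod_{i=1}^nF(\beta,G_i).$$

The proof finds a nonzero cumulant of order at least three and uses it as a vertex with three legs. These vertices are assembled into a network whose value cannot cancel. A count of satisfying assignments is then read from Taylor coefficients of $f$ at the identity matrix.

*Proof: Step 1 (a nonzero cumulant).* For finitely supported $x$, let
$$\widehat F(x)=\int F(\beta,g)\,e^{\langle x,g\rangle-|x|^2/2}\,d\gamma(g),\qquad c_m=\partial^m\widehat F(0),\qquad q=\widehat F(0).$$
Then $F=\sum_mc_m\mathrm{He}_m/m!$. The event $q=0$ contributes nothing to $f$, and we omit it from all expectations.

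The cumulant generating function of $F\,d\gamma/q$ is $\log(\widehat F(x)/q)+|x|^2/2$. It is real analytic on every finite set of coordinates. By hypothesis and countability, there are $r\ge3$, indices $\tau_1,\dots,\tau_r$, and a rational $\delta\in(0,1)$ such that
$$\kappa=\partial_{\tau_1}\cdots\partial_{\tau_r}\log\widehat F(0)\quad\text{satisfies}\quad\mathbb P(q\ge\delta,\ |\kappa|\ge\delta)\ge\delta. \tag{7}$$
The integers $k_{\tau_j}$ and the number $\delta$ are constants of the reduction.

Independently of $\beta$, take independent standard normal variables $\Gamma^\tau_a$, indexed by $\tau\in\mathcal T$ and $a\in\mathbb N^{k_\tau}$. For finitely supported $w$ with $|w|<1$, put
$$G^\tau(w)=\sum_a\Gamma_a^\tau\, w_{a_1}\cdots w_{a_{k_\tau}},$$
$$W(w)=\int F\Big(\beta,\big(G^\tau(w)+\sqrt{1-|w|^{2k_\tau}}\,g^\tau\big)_\tau\Big)\,d\gamma(g).$$
Then $W(0)=q$, and
$$\mathbb E\prod_{i=1}^nW(w_i)=f(R),\qquad R_{ij}=\langle w_i,w_j\rangle\ \ (i\ne j). \tag{8}$$
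Mehler's formula gives $W=\sum_kW_k$, where
$$W_k(w)=\sum_{|m|=k}\frac{c_m}{m!}\,|w|^k\,\mathrm{He}_m\big(G(w/|w|)\big)$$
is a homogeneous polynomial of degree $k$ in $w$. Applying (1) given $\beta$ yields
$$\|W_k(w)\|_n\le n^{k/2}|w|^k. \tag{9}$$

For a nonempty finite set $A$ of coordinates, let $W_A$ and $Y_A$ be the coefficients of $w^A$ in $W$ and in the formal series $\log(W/q)$. Summing over set partitions $\pi$ of $A$, we have
$$Y_A=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\frac{W_B}{q}. \tag{10}$$
Given $\beta$, the variable $Y_A$ has all moments and depends only on entries of $\Gamma$ whose indices all lie in $A$. Permuting the coordinates, or changing the sign of one coordinate, preserves the law of $\Gamma$. A permutation permutes the $Y_A$. A sign change negates exactly those $Y_A$ for which $A$ contains the coordinate.

Terms containing $|w|^2$ do not contribute to $W_B$. Hence $W_B$ is a sum of orthonormal monomials $\prod_j\Gamma^{\tau'_j}_{B_j}$, one for each division of $B$ into labeled ordered tuples $B_j$. Each has as its coefficient the corresponding derivative of $\widehat F$ at zero. By (10) and the chain rule, $Y_A$ has the same expansion with $\log\widehat F$ in place of $\widehat F$. So if $A$ is the disjoint union of tuples $B_j$ of lengths $k_{\tau_j}$, then
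$$\mathbb E\Big[Y_A\prod_{j=1}^r\Gamma_{B_j}^{\tau_j}\,\Big|\,\beta\Big]=\kappa. \tag{11}$$

Group these coordinates into three ordered *blocks*: $B_1$, $B_2$, and the concatenation of $B_3,\dots,B_r$. Call them blocks of kinds 1, 2, and 3, and let $K=|A|$. For any block of one of these kinds, let $\zeta$ denote the corresponding product of entries of $\Gamma$ in (11). Note that $\mathbb E\zeta^2=1$.

*Step 2 (a network of positive value).* A *network* is a graph in which every vertex has one leg of each kind. Each leg is either open or joined to a leg of the same kind to form an edge. Assign disjoint blocks of the appropriate kinds to the edges and open legs. Let $A(v)$ be the union of the three blocks at the vertex $v$, and define
$$\mathrm{val}=\mathbb E\Big[\prod_vY_{A(v)}\prod_{e\text{ open}}\zeta_e\,\Big|\,\beta\Big].$$
A single vertex has value $\kappa$.

To *double* a network along a set $C$ of open legs, take two copies and join each leg of $C$ to its copy. Let $Z$ be the product inside the expectation, with the factors $\zeta_e$ for $e\in C$ omitted. Let $\mathcal F$ be generated by $\beta$ and the entries of $\Gamma$ whose indices all lie in the blocks of $C$. Given $\mathcal F$, the two copies of $Z$ are independent and identically distributed. The Cauchy–Schwarz inequality gives
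$$\mathrm{val}(\text{double})=\mathbb E\big[\mathbb E[Z\mid\mathcal F]^2\mid\beta\big]\ge\mathbb E\Big[Z\prod_{e\in C}\zeta_e\,\Big|\,\beta\Big]^2=\mathrm{val}^2. \tag{12}$$

Let $L\ge2$ be a power of two. Double a single vertex along one leg to obtain a *cell* with four open legs, drawn to the left, right, top, and bottom. Double repeatedly along the rightmost leg, drawing each copy as a mirror image, until there is a row of $L$ cells. Then double repeatedly along the bottom side until there is an $L\times L$ grid. Finally, double along all remaining legs.

The result is a connected cubic graph $\mathcal S$ with vertex set $V$ of size $4L^2$. By (12),
$$\mathrm{val}(\mathcal S)\ge\kappa^{|V|}\ge0. \tag{13}$$

*Step 3 (a counting problem on $\mathcal S$).* Suppose each vertex has a list of allowed triples of edge labels from an alphabet of 16 symbols. Let $\mathcal N$ be the number of edge labelings allowed at every vertex.

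Counting satisfying assignments reduces to computing $\mathcal N$. Pad the formula to $L$ variables and $L$ clauses, which multiplies the count by a known power of two. In the first copy of the grid, the vertical edges between cells in column $j$ carry the value of variable $j$. The horizontal edges between cells in row $i$ carry a flag, which records whether the variables to the left satisfy clause $i$.

Each cell checks that its variable is copied and its flag is updated correctly. It reads a missing left flag as 0 and a missing right flag as 1. The edge inside the cell carries the four outer labels, so that the two vertices of the cell can enforce this check. All other edges are forced to carry 0. Allowed labelings then correspond bijectively to satisfying assignments.

There is also a trivial instance on $\mathcal S$ with $\mathcal N=1$, in which every edge is forced to carry 0.

*Step 4 (isolating the count).* Allocate a separate block of coordinates to each triple consisting of an edge, a label, and a bit. Given $z\in\{0,1\}^V$, define a family $\mathcal A_v$ of $K$-element sets for each vertex $v$. Its members are the unions of three blocks, one for each edge at $v$, whose labels are allowed at $v$ and whose bits sum to $z_v$ modulo 2.

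Regard $s\in\{\pm1\}^A$ as a vector supported on $A$, so that $s^A=\pm1$. Define the formal power series
$$\Xi_v(\epsilon)=\prod_{A\in\mathcal A_v}\ \prod_{s\in\{\pm1\}^A}\big(W(\epsilon s)/q\big)^{s^A}. \tag{14}$$
Summation against $s^A$ annihilates every monomial in which some coordinate of $A$ has an even exponent. Taking logarithms therefore gives
$$\Xi_v=1+2^K\epsilon^K\sum_{A\in\mathcal A_v}Y_A+O(\epsilon^{K+1}). \tag{15}$$

Over all vertices, (14) has at most $2^{K+14}|V|$ factors. Put $D=K|V|$ and $n=2^{K+14}|V|D$, and define
$$\Psi(z)=\mathbb E\Big[q^n\,[\epsilon^D]\prod_{v\in V}\Xi_v\Big],$$
where $[\epsilon^D]$ extracts a coefficient. This coefficient is a polynomial of degree at most $D\le n$ in the variables $W_k(s)/q$. The expectation therefore exists by (9).

Fix a vertex $v_0$, and compare $z=0$ with the unit vector $z=e_{v_0}$. Expand
$$\prod_{v\in V}\Xi_v=\sum_{V'\subseteq V}\ \prod_{v\in V'}(\Xi_v-1).$$
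Suppose $V'$ omits a vertex $v_1$. Exchanging the two bits on each edge of a path from $v_0$ to $v_1$ is a permutation of coordinates. It converts the families for $e_{v_0}$ into those for $e_{v_1}$, which agree on $V'$ with those for $0$. Thus $V'$ contributes equally to $\Psi(0)$ and $\Psi(e_{v_0})$.

By (15), the set $V'=V$ contributes
$$2^D\,\mathbb E\Big[q^n\prod_v\sum_{A\in\mathcal A_v}Y_A\Big].$$
Expand this product. If the two ends of an edge choose different blocks, then some coordinate occurs exactly once, and the term vanishes by a sign change. Every other term equals $\mathbb E[q^n\,\mathrm{val}(\mathcal S)]$.

Since $\mathcal S$ is connected and cubic, the parity equations have $2^{|V|/2+1}$ solutions for $z=0$ and none for $z=e_{v_0}$. Hence
$$\Psi(0)-\Psi(e_{v_0})=\Lambda\,\mathcal N,\qquad\Lambda=2^{D+|V|/2+1}\,\mathbb E[q^n\,\mathrm{val}(\mathcal S)]\ge\delta^{n+|V|+1}. \tag{16}$$
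The inequality follows from (7) and (13). The number $\Lambda$ depends on $L$ but not on the lists of allowed labels.

*Step 5 (using the oracle).* Replace every exponent $-1$ in (14) by $t$, and call the resulting quantity $\Psi_t$. It is a polynomial in $t$ of degree at most $D$. Therefore
$$\Psi=\Psi_{-1}=\sum_{t=0}^D(-1)^t\binom{D+1}{t+1}\Psi_t.$$

For an integer $0\le t\le D$, we have $q^n\prod_v\Xi_v=\prod_{i=1}^nW(\epsilon w_i)$. Here the $w_i$ are the sign vectors, listed with their multiplicities and padded with zero vectors. By (8), $\Psi_t$ is the $D$th Taylor coefficient of $f(R(\epsilon))$, where $R(\epsilon)_{ij}=\epsilon^2\langle w_i,w_j\rangle$ for $i\ne j$. This matrix is positive definite when $\epsilon^2K<1$.

Put $C=n^2K$. By (9) and Hölder's inequality, the $j$th Taylor coefficient is at most $C^j$ in absolute value, and the series converges to $f(R(\epsilon))$ for $|\epsilon|<1/C$. Take the $D$th forward difference at zero with step $h\le1/(2CD)$, and divide it by $D!\,h^D$. The result differs from $\Psi_t$ by at most $2^{D+1}(CD)^{D+1}h$.

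We can thus compute $\Psi$ within $2^{-b}$ in time polynomial in $L$ and $b$, using a step size and an oracle precision with polynomially many bits. Compute the left side of (16) within $2^{-L-4}\delta^{n+|V|+1}$, both for the given instance and for the trivial instance. Since $\mathcal N\le2^L$, the ratio of the two results rounds to $\mathcal N$. ∎

### B. The Dichotomy

*Definition 2:* A random utility rule is a *quadratic race* if it has a representation (3) in which, for almost every $\alpha$, all the functions $F^{\theta,u}(\alpha,\cdot)$ are log-quadratic.

With finitely many factors, the joint distribution function of the utilities, given $\alpha$, is then a Gaussian integral with a determinant formula. Hazards that are quadratic in Gaussian variables are classical in survival analysis [18].

*Theorem 1:* Every random utility rule is #P-hard or is a quadratic race.

*Proof:* Take the representation of Proposition 1 and fix a rational type $\theta$. Given $\alpha$, a utility of this type has the distribution function $q_\alpha(u)=\int F^{\theta,u}(\alpha,\cdot)\,d\gamma$. Two uncorrelated alternatives have independent utilities given $\alpha$, and they do not tie. Hence $q_\alpha$ is almost surely continuous.

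Consider alternatives $0,1,\dots,n$ of type $\theta$ with correlation matrix $1\oplus R$. Put $\beta=(\alpha,U_0)$ and $F(\beta,g)=F^{\theta,U_0}(\alpha,g)$. Then $\beta$ is independent of $G_1,\dots,G_n$, and
$$p_0(1\oplus R)=\mathbb E\prod_{i=1}^nF(\beta,G_i). \tag{17}$$
Moreover, $q=\int F(\beta,\cdot)\,d\gamma=q_\alpha(U_0)$ is uniform on $[0,1]$ given $\alpha$.

Suppose the rule is not #P-hard. By Proposition 2, $F(\beta,\cdot)$ is almost surely log-quadratic. For almost every $\alpha$, the thresholds $u$ at which $F^{\theta,u}(\alpha,\cdot)$ is log-quadratic therefore have values $q_\alpha(u)$ that are dense in $[0,1]$. By monotonicity,
$$\|F^{\theta,u}-F^{\theta,u'}\|_{L^1(\gamma)}=|q_\alpha(u)-q_\alpha(u')|.$$
Log-quadratic functions form a closed subset of $L^1(\gamma)$, because a limit of Gaussian laws is Gaussian. The property thus holds for every $u$. There are only countably many rational types, so the rule is a quadratic race. ∎

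### C. The Red Bus/Blue Bus Threshold

*Lemma 1:* Let $F$ be log-quadratic, with $q=\int F\,d\gamma$.

a) For every integer $N\ge1$,
$$\int F^N\,d\gamma\le h_N(q):=\frac{q}{\sqrt{N-(N-1)q^2}}.$$

b) If $F'\ge F$ is log-quadratic with integral $q'>0$, then $\int(F'-F)^2\,d\gamma\le C_0(q'-q)^2/q'$, where $C_0$ is an absolute constant.

*Proof:* Conditional expectation given finitely many coordinates preserves the hypotheses. By martingale convergence, we may assume that $\mathcal T$ is finite.

For a), the case $F=0$ is trivial. Otherwise, after a rotation, $F=e^{-Q}$ with $Q=c+\sum_ja_j(g_j-b_j)^2$ and $c,a_j\ge0$. Put $s_j=1+2a_jt$. Direct integration gives
$$\Big(\int e^{-tQ}\,d\gamma\Big)^{-2}=e^{2ct}\prod_js_j\,e^{b_j^2(1-1/s_j)}.$$
For $t\ge0$, every factor is positive, nondecreasing, and convex, so the product is convex. It equals $1$ at $t=0$ and $q^{-2}$ at $t=1$. At $t=N$ it is therefore at least $1+N(q^{-2}-1)$, which proves a).

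For b), standardize the Gaussian measure $F'\,d\gamma/q'$ and apply a) to $F/F'$, whose mean is $x=q/q'$. Since $F'\le1$,
$$\int(F'-F)^2\,d\gamma\le\int F'\,(1-F/F')^2\,d\gamma\le q'\big(1-2x+h_2(x)\big).$$
The function $h_2$ is smooth on $[0,1]$, with $h_2(1)=1$ and $h_2'(1)=2$. The last expression is thus at most $C_0q'(1-x)^2$. ∎

*Theorem 2:* Consider menus of $N+1$ alternatives with a common type and correlation matrix $1\oplus R$. Let $p_0$ be the share of the uncorrelated alternative.

a) If a random utility rule has $p_0>1/(1+\sqrt N)$ on one such menu, for one value of $N$, then it is #P-hard.

b) There is a random utility rule, computable in polynomial time on all menus, for which $p_0\to1/(1+\sqrt N)$ as $R\to\mathbf 1\mathbf 1^T$, for every $N$.

*Proof:* For a), suppose the rule is not #P-hard. By continuity, it suffices to treat a rational type. In (17), $F(\beta,\cdot)$ is log-quadratic and $q$ is uniform. Hölder's inequality and Lemma 1 give
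$$p_0\le\mathbb E\int F(\beta,\cdot)^N\,d\gamma\le\int_0^1h_N(q)\,dq=\frac1{1+\sqrt N}.$$

For b), let $Z$ be normal with mean zero and covariance $R$, where $R$ now denotes the correlation matrix of the whole menu. Take the utilities $\mu_i+\log Z_i^2+\eta_i$, with independent standard Gumbel variables $\eta_i$. They define a random utility rule, the *squared Gaussian logit*
$$p_i=\mathbb E\,\frac{e^{\mu_i}Z_i^2}{\sum_je^{\mu_j}Z_j^2}.$$
On the menus of the theorem, the share of the car tends to
$$\frac2\pi\int_0^{\pi/2}\frac{\cos^2\phi}{\cos^2\phi+N\sin^2\phi}\,d\phi=\frac1{1+\sqrt N}.$$

To compute the rule, put $\lambda_i=e^{\mu_i}/\sum_je^{\mu_j}$ and $A_{ij}=\sqrt{\lambda_i\lambda_j}\,R_{ij}$, so that $\operatorname{tr}A=1$. As is standard for ratios of quadratic forms [19], the identity $1/s=\frac12\int_0^\infty e^{-ts/2}dt$ gives
$$p_i=\frac12\int_0^\infty\big[A(I+tA)^{-1}\big]_{ii}\,\det(I+tA)^{-1/2}\,dt. \tag{18}$$
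The integrand is analytic and bounded by one on $\operatorname{Re}t>0$. Summed over $i$, the part of (18) beyond $T$ equals $\det(I+TA)^{-1/2}\le(1+T)^{-1/2}$.

It therefore suffices to integrate over $[2^{-b-2},2^{2b+4}]$, which is a union of $O(b)$ intervals $[2^j,2^{j+1}]$. On each interval, the Taylor series at the midpoint converges with ratio $1/3$. Gaussian quadrature with $O(b)$ nodes per interval thus has the required accuracy. Since $I+tA\succeq I$, each value of the integrand can be computed to that accuracy in polynomial time. ∎

Theorem 1 also restricts rules that make no promise about buses. Scale invariance, which is established for CMM in [1, Corollary 3], is enough when combined with the principle that only utility differences matter.

*Corollary 1:* Let $p$ be a random utility rule. Suppose that $p(0,c\Sigma)=p(0,\Sigma)$ for all $c>0$, and that $p(0,\Sigma)$ depends only on the numbers $d_{ij}=\Sigma_{ii}+\Sigma_{jj}-2\Sigma_{ij}$. Then $p$ is #P-hard, or $p_i(0,\Sigma)=1/n$ for all $n$, $i$, and $\Sigma$.

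*Proof:* Suppose $p$ is not #P-hard. Put $R^\epsilon_{ij}=1-\epsilon d_{ij}/2$. On $\mathbf 1^\perp$, the quadratic form of $-(d_{ij})/2$ agrees with that of $\Sigma$. Hence $R^\epsilon$ is positive definite for small $\epsilon>0$. The two invariances give $p(0,\Sigma)=p(0,R^\epsilon)$.

Use quantile functions to write the utilities of the quadratic race on this menu as $U_i=\Phi(\alpha,G_i,\eta_i)$, with independent uniform $\eta_i$. Let $U_i'=\Phi(\alpha,G_1,\eta_i)$. The Hermite expansion of $\Phi$ in its second argument shows that $U_i-U_i'\to0$ in $L^2$ as $\epsilon\to0$. The law of $U'$ is exchangeable and does not depend on $\epsilon$. It remains to show that $U'$ has no ties.

Given $\alpha$, choose $u_0<\dots<u_M$ with $q_\alpha(u_j)=j/M$. Lemma 1 b) gives
$$\mathbb P(U_1'=U_2'\mid\alpha)\le\sum_{j=1}^M\int\big(F^{\theta,u_j}-F^{\theta,u_{j-1}}\big)^2d\gamma\le\sum_{j=1}^M\frac{C_0}{jM}.$$
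This tends to zero as $M\to\infty$. Hence $p_i(0,R^\epsilon)\to1/n$. ∎

## IV. EXAMPLES

*Example 1: Probit and Mixed Logit:* Under MNP, the share of the car tends to $1/2$, so Theorem 2 shows that MNP is #P-hard. The same holds when the normal errors are multiplied by a common, independent, positive random scale, as in the multivariate $t$ model.

Adding logit noise does not remove the hardness. Take utilities $\sigma Z_i+\eta_i$, with $Z$ normal with correlation matrix $R$ and with independent Gumbel $\eta_i$. Then (17) holds with a single factor and $F(\beta,g)=\exp(-e^{\sigma g-U_0})$. This function is not log-quadratic. By Proposition 2, the model is #P-hard for every fixed $\sigma>0$, however small.

*Example 2: Closed Form Calibrations:* Consider a procedure that converts $(\mu,\Sigma)$ into a CNL model, a mixture of nested logits, or any other formula, and evaluates it in polynomial time. Suppose it accepts all menus, is continuous and symmetric, and sometimes gives a car more than $\sqrt2-1$ against two buses. Unless #P $\subseteq$ FP, there is a menu on whose submenus the predictions agree with no random ranking. This is so even if each calibrated model, taken alone, is a random utility model.

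*Example 3: Cross Moment Model:* Let $S(x)=\operatorname{Diag}(x)-xx^T$. Ahipasaoglu, Li, and Natarajan [8] show that, for positive definite $\Sigma$, the CMM choice vector maximizes
$$\mu^Tx+\operatorname{tr}\big(\Sigma^{1/2}S(x)\Sigma^{1/2}\big)^{1/2}$$
over the simplex. At the midpoint of $x$ and $y$, the matrix $S$ exceeds the average of $S(x)$ and $S(y)$ by $(x-y)(x-y)^T/4$. The objective therefore exceeds its own average by at least
$$\frac{\lambda_{\min}(\Sigma)}{8\sqrt{\lambda_{\max}(\Sigma)}}\,|x-y|^2.$$
Hence the maximizer is unique and continuous, and the ellipsoid method finds it to $b$ bits in polynomial time.

In the bus problem with zero means and unit variances, the objective tends uniformly to $\sqrt{2x_0(1-x_0)}$. The share of the car thus tends to $1/2$. By Theorem 2, unless #P $\subseteq$ FP, neither CMM nor any modification that keeps its efficiency and this limit can be a random utility rule.

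## V. CONCLUSION

For continuous, symmetric rules that use only the means and covariances of the offered alternatives, three goals conflict: consistency with random utility, polynomial time evaluation, and correct treatment of near duplicates. Any two can be met, as MNL, MNP, and CMM show. Unless #P $\subseteq$ FP, the first two limit the share of the car to $1/(1+\sqrt N)$, and the squared Gaussian logit approaches this limit.

The hardness is worst case over correlation matrices, and it concerns running time polynomial in the number of bits. It does not rule out simulation to accuracy $\epsilon$ in time polynomial in $1/\epsilon$, or exact methods for structured covariances. Nor does it cover models whose predictions on a menu use the moments of absent alternatives. We also do not claim that every quadratic race is efficient, since its parameters need not be computable. A natural next step is to estimate efficient quadratic races, such as (18), from choice data and compare them with CMM.

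## REFERENCES

[1] V. K. Mishra, K. Natarajan, H. Tao, and C.-P. Teo, "Choice prediction with semidefinite optimization when utilities are correlated," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[2] G. Debreu, "Review of R. D. Luce, *Individual Choice Behavior*," *Amer. Econ. Rev.*, vol. 50, 1960.

[3] D. McFadden, "Modelling the choice of residential location," in *Spatial Interaction Theory and Planning Models*. North-Holland, 1978.

[4] E. Abbe, M. Bierlaire, and T. Toledo, "Normalization and correlation of cross-nested logit models," *Transp. Res. B*, vol. 41, 2007.

[5] V. Marzano and A. Papola, "On the covariance structure of the cross-nested logit model," *Transp. Res. B*, vol. 42, 2008.

[6] A. Papola, "A new random utility model with flexible correlation pattern and closed-form covariance expression: The CoRUM," *Transp. Res. B*, vol. 94, 2016.

[7] M. Fosgerau, D. McFadden, and M. Bierlaire, "Choice probability generating functions," *J. Choice Modelling*, vol. 8, 2013.

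[8] S. D. Ahipasaoglu, X. Li, and K. Natarajan, "A convex optimization approach for computing correlated choice probabilities with many alternatives," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[9] M. E. Dyer and A. M. Frieze, "On the complexity of computing the volume of a polyhedron," *SIAM J. Comput.*, vol. 17, 1988.

[10] A. Bulatov and M. Grohe, "The complexity of partition functions," *Theoret. Comput. Sci.*, vol. 348, 2005.

[11] O. Angel, A. S. Kechris, and R. Lyons, "Random orderings and unique ergodicity of automorphism groups," *J. Eur. Math. Soc.*, vol. 16, 2014.

[12] O. Kallenberg, *Probabilistic Symmetries and Invariance Principles*. Springer, 2005.

[13] J.-Y. Cai, M. Fürer, and N. Immerman, "An optimal lower bound on the number of variables for graph identification," *Combinatorica*, vol. 12, 1992.

[14] R. Curticapean, "Count on CFI graphs for #P-hardness," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2024.

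[15] M. Freedman, L. Lovász, and A. Schrijver, "Reflection positivity, rank connectivity, and homomorphism of graphs," *J. Amer. Math. Soc.*, vol. 20, 2007.

[16] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.

[17] W. Rudin, "Positive definite sequences and absolutely monotonic functions," *Duke Math. J.*, vol. 26, 1959.

[18] M. A. Woodbury and K. G. Manton, "A random-walk model of human mortality and aging," *Theoret. Population Biol.*, vol. 11, 1977.

[19] J. R. Magnus, "The exact moments of a ratio of quadratic forms in normal variables," *Ann. Économie et Statistique*, no. 4, 1986.
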